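# Asymptotic Normality without a Mixing Rate: Critical Set Sizes for Spatial Sums and Functional M-Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the mixing assumptions of kernel M-estimation for functional spatial data can be weakened. A strictly stationary field on $\mathbb Z^N$ is observed on rectangles with comparable sides. We assume that the strong mixing coefficient between sets of at most $k(r)$ sites at distance $r$ tends to zero, at no prescribed rate. If $k(r)=r^N\exp(c\sqrt{\log r})$ for some $c>0$, the sums of a bounded function of the field either have vanishing variance per site or are asymptotically normal after standardization. This applies to the M-estimate with a fixed bandwidth and a bounded Lipschitz score. An example shows that $c\sqrt{\log r}$ cannot be replaced by $o(\sqrt{\log r})$.

Suppose next that the small ball probability $\phi$ decreases polynomially in the sample size, and that two regressors fall in the ball with probability $O(\phi^{1+1/a})$. Under standard regularity conditions, the undersmoothed M-estimate has its independent-data normal limit if $k(r)=r^\kappa$ with $\kappa>N(a+1)$. This can fail for every $\kappa<N(a+1)$.

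**Keywords:** Central limit theorem, random field, strong mixing, functional data, robust estimation, counterexample.

## 1. Introduction

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z^N$, be a strictly stationary field with values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Given a score $\psi_x$, the robust regression $\theta_x$ is the zero in $t$ of
$$\Psi(x,t),\qquad\text{where }\Psi(x',t)=\mathbb E[\psi_x(Y_0,t)\mid X_0=x'].$$
Attouch, Chouaf and Laksaci (2012) study the asymptotic normality of its kernel estimate. Following Tran (1990), they assume that the strong mixing coefficient between finite sets of sites satisfies
$$\alpha(E,E')\le C\min(|E|,|E'|)\,\varphi(\operatorname{dist}(E,E')),\qquad \sum_{r\ge1}r^{\delta_0}\varphi(r)<\infty. \tag{1.1}$$
This restricts both the growth with the size of the sets and the decay with their distance. We show that no rate of decay is needed, and we determine how large the sets must be.

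Earlier results fall into two groups. The first imposes a rate (Bolthausen, 1982; Takahata, 1983; Tran, 1990). Let $\alpha_{1,\infty}(r)$ be the coefficient between one site and all sites at distance at least $r$. Dedecker (1998) treats bounded sums when $\sum r^{N-1}\alpha_{1,\infty}(r)<\infty$, and El Machkouri (2011) treats density estimates when $\sum r^{2N-1}\alpha_{1,\infty}(r)<\infty$. Polynomial rates remain in use in recent spatial work (Baumhakel *et al.*, 2026; Bouka *et al.*, 2026).

The second group, which is the closest to ours, needs no rate but assumes mixing uniformly over sets of *all* sizes. Bradley (1993) proved that this forces maximal correlations to vanish. The corresponding limit theory is in Bradley (1992), Bradley and Tran (1999) and Bradley and Tone (2017).

Our condition involves neither a rate nor sets of unrestricted size. To our knowledge, no central limit theorem was available under such a condition. The proof combines a finite version of Bradley's argument with a random subsampling of the sites, which detects a large partial sum from few observations. Our counterexamples use rare large blocks, an idea that goes back to Davydov (1973) and Herrndorf (1983). One of them also shows that, for $N\ge2$, the theorem of Attouch *et al.* (2012) needs a stronger rate than the one stated there.

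Section 2 defines the estimate and the mixing condition. Section 3 states the results, and Section 4 discusses them. The main proofs are in the appendix.

## 2. The Spatial Estimate

The field is observed on $I_{\mathbf n}=\prod_{j=1}^N\{1,\dots,n_j\}$, which has $\hat n$ sites. The notation $\mathbf n\to\infty$ means that $\min n_j\to\infty$ with bounded ratios $n_j/n_{j'}$. For a kernel $K\ge0$ and a bandwidth $h$, put
$$K_i=K(d(x,X_i)/h),\qquad T_{\mathbf n}(t)=\sum_{i\in I_{\mathbf n}}K_i\psi_x(Y_i,t),\qquad \hat\theta_x=\inf\{t:T_{\mathbf n}(t)\ge0\}.$$
Throughout, $K$ is bounded and vanishes outside $[0,1)$, and $\psi_x$ is bounded and nondecreasing in $t$. Hence
$$\{\hat\theta_x<z\}\subset\{T_{\mathbf n}(z)\ge0\}\subset\{\hat\theta_x\le z\}. \tag{2.1}$$

Distances between sites are taken in the maximum norm. Let $\alpha(E,E')$ be the supremum of $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$ over $A\in\sigma(Z_i,i\in E)$ and $A'\in\sigma(Z_i,i\in E')$, and let
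$$\alpha(k;r)=\sup\{\alpha(E,E'):|E|\le k,\ |E'|\le k,\ \operatorname{dist}(E,E')\ge r\}.$$
For a function $k(r)\to\infty$, our mixing condition is
$$\mathrm M(k):\qquad \alpha(k(r);r)\to0\quad\text{as }r\to\infty .$$
As in (1.1), the two sets may be interlaced, also when $N=1$.

## 3. Notations, Hypotheses and Results

We write $C$ for generic constants and $[z]_u=\max(-u,\min(z,u))$. For a bounded measurable $g$, put
$$S_{\mathbf n}(g)=\sum_{i\in I_{\mathbf n}}\{g(Z_i)-\mathbb Eg(Z_i)\},\qquad \sigma_{\mathbf n}^2(g)=\operatorname{Var}S_{\mathbf n}(g).$$

**Theorem 1.** *Assume $\mathrm M(k)$ with $k(r)=r^N\exp(c\sqrt{\log r})$ for some $c>0$.*

*(i) Uniformly over $|g|\le1$, we have $\sigma^2_{\mathbf n}(g)\le\hat n\exp\{o(\sqrt{\log\hat n})\}$.*

*(ii) For each bounded $g$, either $\sigma_{\mathbf n}^2(g)/\hat n\to0$ or $S_{\mathbf n}(g)/\sigma_{\mathbf n}(g)\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

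*(iii) Let $h$ be fixed, and let $\psi_x(y,t)$ be Lipschitz in $t$, uniformly in $y$. Suppose that $\mathbb E[K_0\psi_x(Y_0,t)]$ vanishes at $\theta_{x,h}$, with derivative $\Gamma_h>0$. Put $s_{\mathbf n}^2=\operatorname{Var}T_{\mathbf n}(\theta_{x,h})$. Unless $s_{\mathbf n}^2/\hat n\to0$,*
$$\hat n\,\Gamma_h\,s_{\mathbf n}^{-1}(\hat\theta_x-\theta_{x,h})\xrightarrow{\mathcal D}\mathcal N(0,1).$$

**Theorem 2.** *For every $N\ge1$ there is a centered strictly stationary field $(\xi_i)$ with $|\xi_i|\le4$ such that:*

*(i) $\mathrm M(k)$ holds whenever $k(r)\le r^N\exp\{o(\sqrt{\log r})\}$;*

*(ii) along a sequence of cubes, the variance per site of $\sum\xi_i$ is bounded away from zero;*

*(iii) along another sequence of cubes, the rescaled sums converge in law to the difference of two independent Poisson variables of mean $1/2$.*

By the convergence of types theorem, no centering and scaling gives these sums a standard normal limit. Take $X_i=x$, $K(0)=1$, $Y_i=\xi_i$ and the Huber score $[t-y]_9$. Then $\hat\theta_x$ is the mean of the $\xi_i$. So the set size is sharp in both (ii) and (iii) of Theorem 1.

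For shrinking bandwidths, let $B(x,h)$ be the open ball and $\phi_x(h)=\mathbb P(X_0\in B(x,h))>0$. We use the following hypotheses.

**(H1)** $\mathbb EK_0^j/\phi_x(h)\to\beta_j>0$ as $h\to0$, for $j=1,2$.

**(H2)** For some $a\ge1$, $\ \sup_{i\ne j}\mathbb P(X_i,X_j\in B(x,h))\le C\phi_x(h)^{1+1/a}$.

**(H3)** $\Gamma=\partial_t\Psi(x,\theta_x)>0$, and $|\Psi(x',t)-\Psi(x,t)|\le Cd(x,x')^{b_1}$ near $(x,\theta_x)$, for some $b_1>0$.

**(H4)** $\mathbb E[\psi_x^2(Y_0,t)\mid X_0=x']$ is continuous at $(x,\theta_x)$, with value $\lambda_2>0$.

**(H5)** $h\to0$, $\hat n\phi_x(h)\to\infty$, $\hat nh^{2b_1}\phi_x(h)\to0$, and $\phi_x(h)\le\hat n^{-\varepsilon_0}$ for some $\varepsilon_0>0$.

*Remarks on the assumptions.* (H2) is the local dependence condition of Attouch *et al.* (2012). Their lower bound $\phi_x(h)\ge\hat n^{-1/(1+2N)+\eta_0}$ is not needed. The last part of (H5) follows from the undersmoothing condition whenever $\phi_x(h)$ is bounded by a positive power of $h$.

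**Theorem 3.** *Assume (H1)–(H5) and $\mathrm M(r^\kappa)$ for some $\kappa>N(a+1)$. Then*
$$\sqrt{\hat n\phi_x(h)}\,(\hat\theta_x-\theta_x)\xrightarrow{\mathcal D}\mathcal N(0,\sigma_x^2),\qquad\sigma_x^2=\frac{\beta_2\lambda_2}{(\beta_1\Gamma)^2}.$$

**Theorem 4.** *Let $a\ge1$ and $N<\vartheta<N(a+1)$. There is a strictly stationary field, with $\mathcal F=\mathbb R$, such that*
$$\alpha(E,E')\le C\min(|E|,|E'|)\operatorname{dist}(E,E')^{-\vartheta}$$
*and the following holds. For $x=0$, $K(t)=(1-t)_+$ on $[0,\infty)$, $\psi_x(y,t)=\arctan(t-y)$ and $h=\hat n^{-\zeta}$ with any sufficiently small $\zeta>0$, hypotheses (H1)–(H5) are satisfied, but*
$$\sqrt{\hat n\phi_x(h)}\,|\hat\theta_x-\theta_x|\to\infty\quad\text{in probability}.$$

This field satisfies $\mathrm M(r^\kappa)$ for every $0<\kappa<\vartheta$. So the exponent in Theorem 3 cannot be lowered.

**Proof of Theorem 1(iii) and Theorem 3.** Fix $u\in\mathbb R$, and let $\Phi$ be the standard normal distribution function. By (2.1), it suffices to show that $\mathbb P(T_{\mathbf n}(z)\ge0)\to\Phi(u)$ for the values of $z$ below.

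For Theorem 1(iii), take $z=\theta_{x,h}+us_{\mathbf n}/(\hat n\Gamma_h)$. Part (i) gives $z\to\theta_{x,h}$, so $\mathbb ET_{\mathbf n}(z)=(u+o(1))s_{\mathbf n}$. It also gives
$$\operatorname{Var}\{T_{\mathbf n}(z)-T_{\mathbf n}(\theta_{x,h})\}\le C(s_{\mathbf n}/\hat n)^2\hat n^{1+o(1)}=o(s_{\mathbf n}^2).$$
Part (ii) concludes.

For Theorem 3, put $p=\phi_x(h)$ and $z=\theta_x+u\sigma_x/\sqrt{\hat np}$. By (H1), (H3) and (H5),
$$\mathbb ET_{\mathbf n}(z)=\hat n\,\mathbb EK_0\,\{\Psi(x,z)+O(h^{b_1})\}=(u+o(1))\sqrt{\beta_2\lambda_2\hat np}.$$
By (H1) and (H4), each term has variance $(\beta_2\lambda_2+o(1))p$. Lemma 3 below concludes. □

In Lemmas 1 and 2, assume $\mathrm M(k)$ and write $k=k(r)$, $\alpha=\alpha(k;r)$.

**Lemma 1.** *Let $f$ and $g$ be real functions of the field on two sets of at most $q\le k$ sites at distance at least $r$. If $|f|,|g|\le u$, then*
$$|\operatorname{Cov}(f,g)|\le C\alpha\,(\operatorname{Var}f+\operatorname{Var}g+u^2q/k).$$

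Let $\xi_i=g(Z_i)$ be centered with $|\xi_i|\le1$, and put $S_A=\sum_{i\in A}\xi_i$. A *$(\nu,m)$-statistic on $A$* is a variable $H(S_{A_1},\dots,S_{A_\nu})$, where $|A|\le m$, the $A_l$ are disjoint subsets of $A$, and $H$ is $1$-Lipschitz in each argument. Put
$$\mathcal R=\nu m^2(\log k)^2/k .$$

**Lemma 2.** *For each $\delta\in(0,1)$ there are $r_\delta$ and $C_\delta$, not depending on $g$, with the following property. If $r\ge r_\delta$, $m\le k$, and $F,G$ are $(\nu,m)$-statistics on sets at distance at least $r$, then*
$$|\operatorname{Cov}(F,G)|\le\delta(\operatorname{Var}F+\operatorname{Var}G)+C_\delta\mathcal R .$$

**Lemma 3.** *Assume (H2), (H5) and $\mathrm M(r^\kappa)$ with $\kappa>N(a+1)$. Suppose that $|g_{\mathbf n}(Z_0)|\le C\mathbf 1\{X_0\in B(x,h)\}$ and $\operatorname{Var}g_{\mathbf n}(Z_0)\sim v\phi_x(h)$, with $v>0$. Then $S_{\mathbf n}(g_{\mathbf n})/\sqrt{v\hat n\phi_x(h)}\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

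## 4. Discussion

- *On the critical size.* Write $k(r)=r^NL$. One step of the proof multiplies the side of a cube by a power of $L$. It changes the variance per site by a factor $1+o(1)$, with an additive error that is a negative power of $L$. About $\log r/\log L$ steps reach the scale $r$. The errors remain negligible when this number is $O(\log L)$, which explains the order $\sqrt{\log r}$.

- *General size factors.* Suppose that $\alpha(E,E')\le C(|E|+|E'|)^\gamma\varphi(\operatorname{dist}(E,E'))$ with $\gamma>0$. Theorem 1 applies if $\varphi(r)=O(r^{-\gamma N}e^{-c\sqrt{\log r}})$ for some $c>0$. For $\gamma<1$, this includes rates that are not summable over $\mathbb Z^N$. Theorem 3 applies if $\varphi(r)=O(r^{-\vartheta})$ with $\vartheta>\gamma N(a+1)$.

- *The rate in (1.1).* Attouch *et al.* (2012) require $1<a<\delta_0/N$. For $N\ge2$, choose $Na<\delta_0<\vartheta-1<N(a+1)-1$. For small $\zeta$, the example of Theorem 4 satisfies the hypotheses of their Theorem 1 but not its conclusion. Their proof uses the finiteness of $\sum_{i\in\mathbb Z^N}\|i\|^{\delta_0}\varphi(\|i\|)$, which requires an extra factor $r^{N-1}$ in (1.1).

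- *A field outside both earlier groups.* In Lemma 7 below, take $\chi(y)=\sin^2(\log\log y)$ for $y\ge e$ and $\chi=0$ before. The resulting Gaussian field satisfies $\mathrm M(r^\kappa)$ for every $\kappa$. Its spectral density has no continuous version. Hence its covariances are not absolutely summable, and neither are its two-site mixing coefficients. By Bradley (1992, 1993), it is not mixing uniformly over all set sizes either.

- *What is not settled.* We do not treat $\kappa=N(a+1)$. Also, the example of Theorem 2 relies on the variance per site becoming small along a subsequence. If that quantity is assumed to stay bounded away from zero, smaller sets might suffice in Theorem 1(ii).

## 5. Appendix

We use four classical facts; for the first three, see Bradley (2007).

**(F1)** Complex variables of modulus at most $1$ satisfy $|\mathbb EUV-\mathbb EU\,\mathbb EV|\le16\alpha(\sigma(U),\sigma(V))$.

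**(F2)** If the $\sigma$-fields $\mathcal A_j\vee\mathcal B_j$ are independent, then $\alpha(\bigvee\mathcal A_j,\bigvee\mathcal B_j)\le\sum\alpha(\mathcal A_j,\mathcal B_j)$.

**(F3)** For jointly Gaussian vectors, $\alpha\le\rho\le2\pi\alpha$, where $\rho$ is the largest correlation between their linear forms (Kolmogorov and Rozanov, 1960).

**(F4)** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It exceeds its mean by $z\ge0$ with probability at most $e^{-z^2/(2L^2)}$.

### Covariance and moment inequalities

**Proof (Lemma 1).** We use distant translates as independent copies, as in Bradley (1993). After centering and scaling, $f$ and $g$ are centered and bounded by $1$. Put $v=\mathbb Ef^2+\mathbb Eg^2$. For any choice of the two signs, let
$$F=\sqrt{1-f^2}\pm\mathrm if,\quad G=\sqrt{1-g^2}\pm\mathrm ig,\quad z=\mathbb EFG,\quad z'=\mathbb EF\,\mathbb EG.$$
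Then $|F|=|G|=1$ and $|1-z'|\le v$. Also $|z-z'|\le\|F-1\|_2\|G-1\|_2\le v$.

Let $T\le k/q$ be a positive integer. Apply (F1) to the products of $T$ common translates of $F$ and of $G$, and let the translates move apart. Condition $\mathrm M(k)$ makes the translated pairs asymptotically independent, so
$$|z^T-z'^T|\le16\alpha .$$
If $T=1$ or $T\le1/(8v)$, then $|\omega^{T-1}-1|\le1/2$ for $\omega$ on the segment $[z',z]$. Hence $|z^T-z'^T|\ge T|z-z'|/2$.

The choice $T=\max\{1,\lfloor\min(k/q,1/(8v))\rfloor\}$ gives $|z-z'|\le C\alpha(v+q/k)$. Finally, $\operatorname{Cov}(f,g)$ is a fixed linear combination of the four values of $z-z'$. □

**Proof (Lemma 2).** Center $F$ and $G$, so that $|F|,|G|\le2m$. Put $\sigma^2=\mathbb EF^2+\mathbb EG^2+m^2/k$. Fix $\eta\in(0,1)$, and let $u=\sigma\eta^{-3}$ and $D=\min(|F|,|G|)$.

Lemma 1 gives $|\operatorname{Cov}([F]_u,[G]_u)|\le C\alpha\eta^{-6}\sigma^2$. Both clipped variables have mean at most $\eta^3\sigma$ in modulus. Distinguishing whether $D\le\eta\max(|F|,|G|)$, we get
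$$|FG-[F]_u[G]_u|\le\eta(F^2+G^2)+\eta^{-1}D^2\mathbf 1\{D>\eta u\}. \tag{5.1}$$
Moreover,
$$\mathbb ED^2\mathbf 1\{D>\eta u\}\le36\sum_s s^2\,\mathbb P(D>3s), \tag{5.2}$$
where $s$ runs over the numbers $2^l\eta u/3\le m$, $l\ge0$. There are at most $C\log k$ of them.

Fix such an $s$, and let $q=\lceil2(m/s)^2(\nu+\log k)\rceil$. Draw sites $i_1,\dots,i_q$ uniformly from $A$, independently of each other and of the field. Define $\hat F$ by replacing each $S_{A_l}$ in $F$ with
$$\hat S_l=\frac{|A|}q\sum_{j\le q}\xi_{i_j}\mathbf 1\{i_j\in A_l\}.$$
We have $|\hat F-F|\le\max_{\pm}\sum_l\pm(\hat S_l-S_{A_l})$. Conditionally on the field, Hoeffding's inequality for each of the $2^\nu$ choices of signs gives
$$\mathbb P(|\hat F-F|>s)\le2^\nu e^{-qs^2/(2m^2)}\le1/k .$$
Define $\hat G$ in the same way, with independent draws. Given the draws, each estimate depends on at most $\min(q,m)\le k$ sites.

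Apply Lemma 1 to the indicators of $\{|\hat F|>2s\}$ and $\{|\hat G|>2s\}$, and average over the draws. With $P_s=\mathbb P(|F|>s)+\mathbb P(|G|>s)$, this yields
$$\mathbb P(D>3s)\le(P_s+C\alpha)P_s+Cq/k .$$
Now $P_s\le9\eta^4$, $\sum_ss^2P_s\le C\sigma^2$ and $s^2q\le C\nu m^2\log k$. By (5.1) and (5.2),
$$|\operatorname{Cov}(F,G)|\le C(\eta+\alpha\eta^{-6})\sigma^2+C\eta^{-1}\mathcal R .$$
Choose $\eta$ small, and then $r$ large. □

The next lemma adapts the random sign method of Bradley (1992) and Bryc and Smoleński (1993). We enlarge $r_\delta$ and $C_\delta$ as needed.

**Lemma 4.** *Let $A_1,\dots,A_\nu$ be at mutual distance at least $r\ge r_\delta$, with total size at most $m\le k$. Let $W_l$ be a centered $1$-Lipschitz function of $S_{A_l}$, and put $V=\sum\mathbb EW_l^2$. Then*
$$\Big|\mathbb E\Big(\sum W_l\Big)^2-V\Big|\le\delta V+C_\delta\mathcal R. \tag{5.3}$$
*If these functions are bounded by $u$, then*
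$$\mathbb E\Big(\sum W_l\Big)^4\le C\{(V+\mathcal R)^2+u^2(V+\nu^2\mathcal R)\}. \tag{5.4}$$

**Proof.** Split the indices into two groups by fair coins, and let $F,G$ be the two sums. For each split, Lemma 2 with parameter $\delta'$ gives
$$|\mathbb E(F+G)^2-\mathbb E(F-G)^2|\le2\delta'\{\mathbb E(F+G)^2+\mathbb E(F-G)^2\}+4C_{\delta'}\mathcal R .$$
The average of $\mathbb E(F-G)^2$ over the coins is $V$. Taking $\delta'=\delta/8$ proves (5.3).

Let $\mu$ be the largest fourth moment of a subsum, and split a maximizing subsum in the same way. Then
$$\mu-\mathbb E(F-G)^4=8\,\mathbb E[FG(F^2+G^2)]\le\mu/4+256\,\mathbb EF^2G^2 .$$
The variables $F^2/(2\nu u)$ and $G^2/(2\nu u)$ are $(\nu,m)$-statistics. So Lemma 2 and (5.3) give
$$\mathbb EF^2G^2\le2^{-10}\mu+C(V+\mathcal R)^2+C\nu^2u^2\mathcal R .$$
The average of $\mathbb E(F-G)^4$ is at most $3\,\mathbb E(\sum W_l^2)^2$. By (5.3) for the centered variables $(W_l^2-\mathbb EW_l^2)/(2u)$, this is at most $C\{V^2+u^2(V+\mathcal R)\}$. These bounds prove (5.4). □

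### Passing from one scale to the next

Let $Q_b$ be a cube of side $b$. Define
$$w(b)=\frac{\mathbb ES_{Q_b}^2}{b^N},\qquad\bar w(b)=\max_\Lambda\frac{\mathbb ES_\Lambda^2}{b^N},\qquad t(b,u)=\frac{\|(|S_{Q_b}|-u)_+\|_2}{b^{N/2}},$$
where $\Lambda$ ranges over boxes with sides at most $b$. For integers $r\le b\le\ell$, put
$$\mathcal E^2=\Big(\frac rb+\frac b\ell\Big)\{\bar w(r)+w(b)\}+\Big(\frac\ell r\Big)^{4N}\frac{r^N\log^2k(r)}{k(r)},\qquad\omega=\sqrt{w(b)}+\mathcal E. \tag{5.5}$$

**Lemma 5.** *Let $r\ge r_\delta$ and $\ell^N\le k(r)$. For every box $\Lambda$ with sides at most $\ell$,*
$$\big|\|S_\Lambda\|_2-\sqrt{w(b)|\Lambda|}\big|\le\big(\delta\sqrt{w(b)}+C_\delta\mathcal E\big)\ell^{N/2}. \tag{5.6}$$
*For each $u>0$, we can write $S_\Lambda=S'+S''$ with $\mathbb ES'=0$ and*
$$\begin{aligned}\|S'\|_4^2&\le C\{w(b)|\Lambda|+\mathcal E^2\ell^N+u\omega\ell^{N/2}\},\\ \|S''\|_2&\le\{(1+\delta)t(b,u)+C_\delta\mathcal E\}\ell^{N/2}.\end{aligned} \tag{5.7}$$
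*Consequently, for $u'>0$,*
$$t(\ell,u')\le(1+\delta)t(b,u)+C_\delta\mathcal E+C\omega(u+\omega\ell^{N/2})/u'. \tag{5.8}$$

**Proof.** Cut each side of $\Lambda$ into pairs of intervals of lengths $b$ and $r$, followed by a remainder shorter than $b+r$. The products of the intervals of length $b$ are cubes $Q$ at mutual distance at least $r$.

Next cut every interval into pieces of length $r$, followed by at most one shorter piece. Of two consecutive pieces of a side, at least one has length $r$. Color the pieces by their rank modulo $3$. This divides the products of pieces into $3^N$ families of small boxes, with mutual distances at least $r$ in each family.

There are at most $C(\ell/r)^N$ small boxes, and at most $C(r/b+b/\ell)(\ell/r)^N$ of them lie outside the cubes. We may thus use Lemma 4 with $m=\ell^N$ and $\nu^2\mathcal R\le C\mathcal E^2\ell^N$.

By (5.3) in each family, the sum outside the cubes has $L^2$ norm at most $C\mathcal E\ell^{N/2}$. That region has at most $C(r/b+b/\ell)\ell^N$ sites. Applying (5.3), with parameter $\delta^2$, to the cubes gives (5.6).

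Put $S'=\sum_Q([S_Q]_u-\mathbb E[S_Q]_u)$. Clipping does not increase the variance, so (5.4) gives the bound on $S'$. The map $z\mapsto z-[z]_u$ is $1$-Lipschitz, so (5.3) gives the bound on $S''$. Finally, (5.8) follows from $(|S_\Lambda|-u')_+\le|S''|+S'^2/u'$. □

From now on, $\ell=\max_jn_j$ whenever $I_{\mathbf n}$ is considered. Thus $\hat n\le\ell^N\le C\hat n$.

**Lemma 6.** *Assume $\mathrm M(k)$ with $k(r)/r^N\to\infty$. Let $\xi,r,b,u$ depend on $\mathbf n$, with $r\to\infty$, $r\le b\le\ell$ and $\ell^N\le k(r)$. If*
$$\mathcal E^2+t(b,u)^2+u^2/\ell^N=o(w(b)),$$
*then $\mathbb ES_{I_{\mathbf n}}^2\sim w(b)\hat n$ and $S_{I_{\mathbf n}}/\sqrt{w(b)\hat n}\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

**Proof.** The variance statement follows from (5.6). Divide all sums by $\sqrt{w(b)\hat n}$ and fix an integer $q\ge2$. Cut $I_{\mathbf n}$ along the first coordinate into $q$ slabs of width $\lfloor n_1/q\rfloor-\lfloor n_1/q^4\rfloor$, each followed by a gap of width $\lfloor n_1/q^4\rfloor$, and a remainder of width less than $q$. By (5.6), the gaps and the remainder contribute at most $1/q+o(1)$ in $L^2$.

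By (5.6) and (5.7), each slab sum is within $o(1)$ in $L^2$ of a centered variable with variance $q^{-1}-q^{-4}+o(1)$ and fourth moment at most $Cq^{-2}+o(1)$. Its characteristic function at a fixed $z$ is therefore
$$1-z^2/(2q)+O(q^{-3/2})+o(1).$$
Eventually $k(\lfloor n_1/q^4\rfloor)\ge\hat n$. By (F1), the characteristic function of the sum over the slabs factorizes up to $o(1)$. Let $\mathbf n\to\infty$, and then $q\to\infty$. □

**Proof (Theorem 1(i) and (ii)).** We compare variances across scales, in the spirit of Ibragimov (1975). Normalize $g$ so that $\xi$ is centered and bounded by $1$. Put $\varepsilon=c/(50N)$ and $y(b)=\sqrt{\log b}$.

Call $(b,\ell)$ a *step* if $\varepsilon\le y(\ell)-y(b)\le4\varepsilon$. Two large integers whose values of $y$ differ by at least $3\varepsilon$ are joined by a chain of steps.

For a step, take $r=\lceil\exp\{(y(b)-\varepsilon)^2\}\rceil$ and write $y=y(\ell)$. Then
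$$r/b+b/\ell\le Ce^{-2\varepsilon y},\qquad\ell/r\le e^{10\varepsilon y},\qquad r^N/k(r)\le Ce^{-50N\varepsilon y}.$$
So Lemma 5 applies for large $\ell$, and $\mathcal E^2\le Ce^{-2\varepsilon y}\{1+\bar w(r)+w(b)\}$.

*Upper bound on the variance.* For large $\ell$, (5.6) gives
$$1+\sqrt{\bar w(\ell)}\le(1+2\delta)\max_{b'\le b}\big\{1+\sqrt{\bar w(b')}\big\}.$$
For small $\ell$ we have $\bar w(\ell)\le\ell^N$. By induction, $\sqrt{\bar w(\ell)}\le C_\delta(1+2\delta)^{y/\varepsilon}$, uniformly in $g$. As $\delta$ is arbitrary, $\bar w(\ell)\le e^{o(y)}$. This proves (i). It also shows that
$$C_\delta\mathcal E\le e^{-\varepsilon y(\ell)/2}\quad\text{for every step with $\ell$ large}. \tag{5.9}$$

*Lower bound on the variance.* If $w(b)\to0$, then (5.6) and (5.9) give $\sigma_{\mathbf n}^2(g)=o(\hat n)$. Otherwise $\sqrt{w(b_0)}\ge c_0>0$ for arbitrarily large $b_0$.

Fix $\delta$ with $1-2\delta>e^{-\varepsilon^2/2}$. Take such a $b_0$, so large that (5.9) applies and $e^{-\varepsilon y(b_0)/2}\le\delta c_0$. Along any chain of steps from $b_0$,
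$$\sqrt{w(b_{j+1})}\ge(1-\delta)\sqrt{w(b_j)}-\delta c_0e^{-j\varepsilon^2/2}.$$
By induction, $\sqrt{w(b_j)}\ge c_0(1-2\delta)^j$. Since $j\le y(b_j)/\varepsilon$ and $\delta$ is arbitrary, we obtain $w(\ell)=e^{o(y)}$.

*Normality.* Take a chain $b_0<\dots<b_J<b_{J+1}=\ell$ with $b_0=\lfloor\ell^{1/4}\rfloor$. Put $y=y(\ell)$ and $u_j=(b_j\ell)^{N/4}$. Since $u_0\ge b_0^N$, we have $t(b_0,u_0)=0$. For $j<J$,
$$\frac{u_j}{u_{j+1}}+\frac{b_{j+1}^{N/2}}{u_{j+1}}=\Big(\frac{b_j}{b_{j+1}}\Big)^{N/4}+\Big(\frac{b_{j+1}}\ell\Big)^{N/4}\le Ce^{-\varepsilon y/4}.$$
By (5.8), (5.9) and the upper bound on $\bar w$,
$$t(b_{j+1},u_{j+1})\le(1+\delta)t(b_j,u_j)+e^{-\varepsilon y/5}.$$
As $J\le y/\varepsilon$, a small $\delta$ gives $t(b_J,u_J)\le e^{-\varepsilon y/6}$ for large $\ell$. Also $u_J^2/\ell^N\le Ce^{-\varepsilon y}$, while $w(b_J)=e^{o(y)}$. Lemma 6, applied to the last step, proves (ii). □

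**Proof (Lemma 3).** Scale $g_{\mathbf n}$ so that $|g_{\mathbf n}|\le1/2$. Put $\xi_i=g_{\mathbf n}(Z_i)-\mathbb Eg_{\mathbf n}(Z_i)$ and $p=\phi_x(h)$. For a small $\varepsilon>0$, let
$$H=\lceil p^{-\varepsilon}\rceil,\qquad b_{-1}=\lfloor p^{-1/(Na)}H^{-3}\rfloor,\qquad b_j=b_{-1}H^{j+1}.$$
Since $\hat np\to\infty$, we have $b_0H^2\le\ell$ eventually. Let $J$ be the largest index with $b_JH\le\ell$, and redefine $b_{J+1}=\ell$. The condition $p\le\hat n^{-\varepsilon_0}$ keeps $J$ bounded.

By (H2), $|\operatorname{Cov}(\xi_i,\xi_j)|\le Cp^{1+1/a}$ for $i\ne j$. Since $b_0^Np^{1/a}\to0$, it follows that $w(b_0)\sim vp$ and $\bar w(b_{-1})+\bar w(b_0)=O(p)$.

If $\mathsf N$ counts the sites of $Q_{b_0}$ with $X_i\in B(x,h)$, then $|S_{Q_{b_0}}|\le\mathsf N+1$. Therefore
$$t(b_0,2)^2\le b_0^{-N}\mathbb E[\mathsf N(\mathsf N-1)]\le Cb_0^Np^{1+1/a}=o(p).$$

Apply Lemma 5 to the triples $(b_{j-1},b_j,b_{j+1})$, $0\le j\le J$. The last term of $\mathcal E^2$ in (5.5) is at most $CH^{12N}b_{-1}^{N-\kappa}\log^2\hat n$. Since $(\kappa-N)/(Na)>1$, this is $o(p)$ if $\varepsilon$ is small enough. In particular, the size condition of Lemma 5 holds. Induction with (5.6) gives $w(b_j)\sim vp$, $\bar w(b_j)=O(p)$ and $\mathcal E^2=o(p)$ at each level.

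Let $D\to\infty$ so slowly that $D^{2J}=o(\min(\hat np,H))$, and put $u_j=2D^j\max\{1,(pb_j^N)^{1/2}\}$. Then $u_0=2$, and (5.8) gives $t(b_j,u_j)^2=o(p)$ for $j\le J$. Also $u_J^2/\ell^N=o(p)$. Lemma 6 applies. □

### The examples

Below, $|\lambda|$ is the maximum norm on the torus $[-\pi,\pi]^N$, and integrals use its normalized Lebesgue measure.

**Lemma 7.** *Let $\chi\ge0$ be $1$-Lipschitz and vanish on $[0,1]$. Suppose that $\max_{[0,y]}\chi\le\chi(y)+\log y$ for large $y$. Let $G$ be the centered Gaussian field with spectral density*
$$f(\lambda)=\exp\big\{-\chi\big(\sqrt{\log_+(1/|\lambda|)}\big)\big\}.$$
*Let $r^N\le k(r)\le r^C$ and $L=\log k(r)$. Suppose that the oscillation of $\chi$ on $[\sqrt{\log(r/L)},\sqrt{\log(Lk(r)^{1/N})}]$ tends to zero. Then the correlation between linear forms in $G$, on sets of at most $k(r)$ sites at distance at least $r$, tends to zero uniformly.*

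**Proof.** We use polynomial approximation, as in Kolmogorov and Rozanov (1960). Regard $f$ as a function of $|\lambda|$. Then $\log f$ is $\frac12$-Lipschitz in $\log|\lambda|$. Put
$$\lambda_+=L/r,\qquad\lambda_-=1/(Lk(r)^{1/N}),\qquad f_r(\lambda)=f(\max(|\lambda|,\lambda_+)).$$
We have $|f_r(\lambda')-f_r(\lambda)|\le f_r(\lambda)|\lambda'-\lambda|/\lambda_+$.

Convolve $f_r$ with a product of Jackson kernels of degree less than $r$. This is a probability density with first absolute moment $O(1/r)$. The result is a trigonometric polynomial $P$ with $|P-f_r|\le Cf_r/L$. By the oscillation assumption, $|P-f|=o(f)$ uniformly on $|\lambda|\ge\lambda_-$.

Let $v$ be a sequence supported on at most $k(r)$ sites. Then $|\hat v|^2\le k(r)\|v\|_2^2$. Since $f(\lambda)\le f(\lambda_-)(\lambda_-/|\lambda|)^{1/2}$ for $|\lambda|\le\lambda_-$,
$$\int_{|\lambda|\le\lambda_-}|\hat v|^2|f-P|\le CL^{-N}f(\lambda_-)\|v\|_2^2 .$$
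For large $r$, at least half of the mass of $|\hat v|^2$ lies in $|\lambda|\ge\lambda_-$. There $f\ge f(\lambda_-)/(C\sqrt L)$, by the assumption on $\max\chi$. Consequently
$$\int|\hat v|^2|f-P|=o(1)\int|\hat v|^2f .$$
If the supports of $v$ and $v'$ are at distance at least $r$, then $\int\hat v\,\overline{\hat v'}P=0$. The Cauchy–Schwarz inequality concludes. □

**Proof (Theorem 2).** We start from a Gaussian field whose variance per site repeatedly falls and recovers. At each fall we insert rare blocks, which then dominate the sum. Their contribution is cancelled gradually at larger scales, so that it does not mask the next fall.

*Step 1: construction.* The numbers $y_j$ will increase very fast, with $y_1\ge2$, $y_j\ge j^2$ and $y_{j+1}\ge4e^{y_j}$. For each $j$, let $\chi$ rise linearly from $0$ to $y_j$ on $[y_j,2y_j]$, stay constant up to $e^{y_j}$, and return to $0$ with slope $-1$. Put $\chi=0$ elsewhere.

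Let $G$ be the field of Lemma 7. Its spectral density is at most $1$. The lemma applies whenever $r^N\le k(r)\le r^Ne^{o(\sqrt{\log r})}$, because the interval in its statement then has length $o(1)$. Put
$$\rho_j=\lceil e^{4y_j^2}\rceil,\qquad\ell_j=\lceil\rho_j^2e^{y_j/(2N)}\rceil,\qquad\pi_j=(\rho_j/\ell_j)^N\le\rho_j^{-N}e^{-y_j/2}.$$

Let $\zeta_{j,i}$ be independent standard normal variables, independent of $G$. Choose an odd Lipschitz function $\tau_j$ with $|\tau_j|\le1$,
$$\mathbb P(\tau_j(\zeta_{j,0})\ne0)=\ell_j^{-N},\qquad\mathbb P(|\tau_j(\zeta_{j,0})|=1)\ge(1-1/j)\ell_j^{-N}.$$
Define
$$V_j(i)=\Big[\sum_{i'\in i+[0,\rho_j)^N}\tau_j(\zeta_{j,i'})\Big]_1 .$$
This field is centered and finitely dependent, and $\mathbb P(V_j(0)\ne0)\le\pi_j$.

Choose an integer $T_j\ge2^j\rho_j^N\operatorname{Lip}(\tau_j)e^{y_j/2}$ and integers $\rho_j=R_{j,0}<R_{j,1}<\dots<R_{j,T_j}<\rho_{j+1}$. Let $A_{j,l}V_j(i)$ be the average of $V_j$ over $i+[0,R_{j,l})^N$. Put
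$$D_j=2^{-j}\Big(V_j-\frac1{T_j}\sum_{l=1}^{T_j}A_{j,l}V_j\Big),\qquad U=G+\sum_jD_j .$$
Then $U$ is stationary and centered, and $|U-G|\le2$.

For $0\le l\le T_j$, let $\Delta_{j,l}$ be the sum of the terms of $D_j$ with index greater than $l$ and of all $D_{j'}$ with $j'>j$. Put $k_{j,l}=\ell_j^N+2(2R_{j,l})^{N+1}$. We choose $y_1,R_{1,1},\dots,R_{1,T_1},y_2,\dots$ successively, so large that:

- **(a)** $k_{j,l}\,\mathbb E|\Delta_{j,l}(0)|\le2^{-j}e^{-y_j/2}$;
- **(b)** $k_{j,T_j}\,e^{-y_{j+1}^2}\le1/2$;
- **(c)** the sum of $D_1+\dots+D_{j-1}$ over $Q_{\ell_j}$ has variance at most $\ell_j^{N-1/2}$.

Condition (a) can be met because each new term can be made arbitrarily small in $L^1$. Indeed, $\mathbb E|D_j(0)|\le2\pi_j$, and $\|A_{j,l}V_j(0)\|_2\to0$ as $R_{j,l}\to\infty$. Condition (c) can be met because each $D_j$ is a finite filter of $V_j$ whose coefficients sum to zero. Its sum over $Q_\ell$ therefore has variance $O(\ell^{N-1})$.

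By (b) and the bound $|\hat v|^2\le|\operatorname{supp}v|\,\|v\|_2^2$, the covariance matrix $\Sigma$ of $G$ on any set of at most $k_{j,T_j}$ sites satisfies
$$\Sigma\ge\tfrac12e^{-y_j}I. \tag{5.10}$$

*Step 2: mixing of $U$.* Let $r^N\le k(r)\le r^Ne^{o(\sqrt{\log r})}$. Let $E,E'$ have at most $k(r)$ sites and distance at least $r$, with $r$ large. Choose $j$ and $0\le l\le T_j$ with $2R_{j,l-1}<r\le2R_{j,l}$, where $R_{j,-1}=R_{j-1,T_{j-1}}$. Then $|E\cup E'|\le k_{j,l}$, and $j\to\infty$ with $r$.

Conditionally on the $\zeta$'s, deleting $\Delta_{j,l}$ shifts a Gaussian vector with covariance $\Sigma$. By (a) and (5.10), this changes the law of $U$ on $E\cup E'$ by $O(2^{-j})$ in total variation. So we may delete it. The restrictions of $D_1,\dots,D_{j-1}$ to $E$ and to $E'$ are independent, so by (F2) we may ignore these terms too.

If $l=0$, what remains is $G+2^{-j}V_j$. The field $V_j$ vanishes on $E\cup E'$ except with probability at most $2k(r)\pi_j\le e^{o(y_j)-y_j/2}$. Lemma 7 and (F3) give $\alpha(E,E')\to0$.

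If $l\ge1$, use (5.10) to write $G=G'+\sigma W$ on $E\cup E'$. Here $\sigma^2=e^{-y_j}/4$, $W$ is standard white noise, and $G'$ is an independent Gaussian vector with covariance at least $\Sigma/2$. Correlations between $E$ and $E'$ are at most twice as large for $G'$ as for $G$. By (F2) and (F3), it remains to treat
$$\sigma W+2^{-j}\Big(V_j-\frac1{T_j}\sum_{l'<l}A_{j,l'}V_j\Big)-\frac{2^{-j}}{T_j}A_{j,l}V_j .$$

Let $F$ and $F'$ be the conditional probabilities, given $\zeta_j$, of events determined by this field on $E$ and on $E'$. The covariance of the two indicators equals $\operatorname{Cov}(F,F')$. On $E$, the bracketed term depends only on $\zeta_j$ in $E^+=E+[0,2R_{j,l-1})^N$. This set is disjoint from its analogue $E'^+$.

Fix $\zeta_j$ on $E^+$. The other coordinates affect $F$ only through the last term. In Euclidean norms:

- the probability of an event under a shift of $\sigma W$ is $\sigma^{-1}$-Lipschitz in the shift;
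- $A_{j,l}$ is a contraction;
- $V_j$ is $\rho_j^N\operatorname{Lip}(\tau_j)$-Lipschitz in $\zeta_j$.

By the choice of $T_j$, $F$ is thus $2^{1-j}$-Lipschitz in those coordinates. By (F4), $F$ is within $2^{1-j}$ in $L^2$ of its conditional expectation given $\zeta_j$ on $E^+$. The same holds for $F'$ and $E'^+$, and the two conditional expectations are independent. Hence $\operatorname{Cov}(F,F')=O(2^{-j})$, and $U$ satisfies $\mathrm M(k)$.

*Step 3: sums of $U$.* The variance per site of $\sum_{Q_\ell}G_i$ is the integral of $f$ against the Fejér kernel. This kernel has mass at most $C/(\ell t)$ on $|\lambda|\ge t$, and at most $(\ell t)^N$ on $|\lambda|\le t$.

Since $\chi=0$ on $[y_j/2,y_j]$, that variance tends to $1$ along $\ell=\lceil\exp(9y_j^2/16)\rceil$. The sum of $U$ has at least the same variance. Since $\chi=y_j$ on $[2y_j,e^{y_j}]$, the variance per site for $G$ is $O(e^{-y_j})$ along $\ell=\ell_j$.

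Put $d_j=2^{-j}\rho_j^N$, so that
$$d_j^2\sim4^{-j}e^{-y_j/2}\ell_j^N=\ell_j^{N-o(1)}.$$
The sum of $G$ over $Q_{\ell_j}$ is thus $o_{\mathbb P}(d_j)$. By (a) and (c), so are the sums of $\Delta_{j,0}$ and of $D_1+\dots+D_{j-1}$. Only $2^{-j}V_j$ remains.

Each nonzero value of $\tau_j(\zeta_{j,i})$ affects a cube of side $\rho_j$. The number of these cubes that meet $Q_{\ell_j}$ is asymptotically Poisson with mean $1$. Since $\rho_j/\ell_j\to0$, with probability tending to one they are disjoint, lie inside $Q_{\ell_j}$, and carry values $\pm1$. Their signs are independent and symmetric. So $d_j^{-1}\sum_{Q_{\ell_j}}U_i$ has the limit stated in (iii).

*Step 4: boundedness.* We smooth $U$ by two queues in the direction $e_1$. With $U^\pm$ the positive and negative parts, put
$$J_i^\pm=\sup_{t\ge0}\sum_{s=1}^t(U^\pm_{i-se_1}-4),\qquad J=J^+-J^-,\qquad\xi_i=U_i+J_i-J_{i+e_1}.$$
The covariance matrix of $G$ is at most the identity, so (F4) gives
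$$\mathbb P\Big(\sum_{s=1}^t(|G_{i-se_1}|-2)\ge z\Big)\le e^{-t/2-z},\qquad t\ge1,\ z\ge0 .$$
Hence $J$ has exponential tails, and $\xi$ is centered. Lindley's recursion $J^\pm_{i+e_1}=(J_i^\pm+U_i^\pm-4)_+$ shows that
$$\xi_i=\min(4,J_i^++U_i^+)-\min(4,J_i^-+U_i^-)\in[-4,4].$$

The suprema may be restricted to $t\le\log^2r$, except with probability $O(e^{-(\log^2r)/2})$ per site. This restriction makes $(\xi,J)$ on $E$ a function of $U$ on at most $(1+\log^2r)|E|$ sites, all within distance $\log^2r$ of $E$. Step 2 therefore proves (i), for the pair $(\xi,J)$.

Finally, $\sum_{Q_\ell}(\xi_i-U_i)$ is the difference of the sums of $J$ over two faces. For $N=1$ it is bounded in $L^2$. For $N\ge2$, the restriction of $J$ to a hyperplane satisfies $\mathrm M(r^N)$, so Theorem 1(i) applies in dimension $N-1$. Clipping $J$ at $\log^2\ell$ changes the face sums by $o(1)$ in $L^2$. The difference thus has variance at most $\ell^{N-1+o(1)}$. It is negligible along both sequences of Step 3, which proves (ii) and (iii). □

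**Proof (Theorem 4).** Since $\vartheta<N(a+1)$, we can choose $\gamma>1+1/a$ with $\gamma(1-N/\vartheta)<1$. Put $\pi_j=2^{-\gamma j}$ and $\rho_j=\lceil\pi_j^{-1/\vartheta}\rceil$ for $j\ge1$.

Independently for all sites and all $j$, place a cube of level $j$ and side $\rho_j$ at the site with probability $\pi_j\rho_j^{-N}$. Give each cube an independent standard normal mark. A site is almost surely covered by finitely many cubes. If it is covered, assign it to the one of highest level, breaking ties lexicographically.

At a site assigned to a cube of level $j$, let $X_i$ be uniform on $(0,2^{-j})$ and let $Y_i$ be the mark. At an uncovered site, let $X_i$ be uniform on $(0,1)$ and $Y_i$ be standard normal. All new draws are independent.

*Hypotheses.* The variable $Y_0$ is standard normal and independent of $X_0$. So $\theta_x=0$, (H4) holds, and (H3) holds for every $b_1$. Since $\sum2^j\pi_j<\infty$, the density of $X_0$ has a finite positive limit at $0+$. This gives (H1) and $\phi_x(h)\asymp h$. Given the cubes, the $X_i$ are independent, so for $i\ne i'$,
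$$\mathbb P(X_i<h,X_{i'}<h)\le h^2+\sum_j\pi_j\min(1,2^jh)^2\le Ch^{1+1/a}.$$
For $\zeta<1/(2\gamma)$, (H5) holds with $b_1$ large.

*Mixing.* Let $\operatorname{dist}(E,E')=r$ and $|E|\le|E'|$. Ignoring the cubes of side greater than $r$ changes the field on $E$ with probability at most $|E|\sum_{\rho_j>r}\pi_j\le C|E|r^{-\vartheta}$. The modified field on $E$ is independent of the original field on $E'$. The stated bound on $\alpha$ follows.

*Divergence.* Take $j$ with $h/4<2^{-j}\le h/2$. Then $\nu=\hat n\pi_j\rho_j^{-N}\to\infty$. The number of level $j$ cubes inside $I_{\mathbf n}$ is binomial with mean asymptotic to $\nu$. Each site of such a cube is assigned elsewhere with probability at most $\sum_{j'\ge j}\pi_{j'}\to0$. So, with probability tending to one, at least $\nu/2$ of these cubes keep half of their sites.

Condition on the cubes and on the $X_i$. Each of those cubes contributes to $T_{\mathbf n}(0)$ an independent term, namely minus the arctangent of its mark times a weight in $[\rho_j^N/4,\rho_j^N]$. By the Berry–Esseen theorem, for fixed $M$,
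$$\mathbb P\big(|T_{\mathbf n}(0)|\le M\sqrt{\hat nh}\big)\le o(1)+C\nu^{-1/2}+CM\Big(\frac h{\pi_j\rho_j^N}\Big)^{1/2}\to0,$$
because $h/(\pi_j\rho_j^N)\le Ch^{1-\gamma(1-N/\vartheta)}$.

The score is $1$-Lipschitz, so $|T_{\mathbf n}(0)|\le|\hat\theta_x|\sum K_i$. Since $\sum K_i=O_{\mathbb P}(\hat nh)$, we conclude that $\sqrt{\hat nh}\,|\hat\theta_x|\to\infty$ in probability. □
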